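\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\rho}{\varrho}
\newcommand{\ep}{\varepsilon}
\newcommand{\Um}{\mathrm{Um}}
\newcommand{\bary}{\mathrm{b}}
\newcommand{\qv}{\mathbf{q}}

\title{A short proof of the strict ordering of barycentric
R\'enyi divergences on non-commuting invertible inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
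\maketitle

\begin{abstract}
Mosonyi, Bunth and Vrana showed that, for $\alpha\in(0,1)$, the barycentric
R\'enyi $\alpha$-divergence generated by two lower semi-continuous, monotone and
additive quantum relative entropies lies between the log-Euclidean and the maximal
R\'enyi divergences, and differs from both if one of the generators strictly
exceeds the Umegaki relative entropy. They established strictness of the upper
bound for non-commuting invertible inputs in dimension two, and conjectured it in
all finite dimensions.

We give a short proof that both bounds are strict for all non-commuting invertible
inputs in every finite dimension. The upper bound comes from a resolvent formula
for the gradient of the Belavkin--Staszewski relative entropy and the inequality
$|\Tr Z^2|\le\Tr Z^*Z$. The same formula shows, for the same inputs and orders,
that replacing either of two Belavkin--Staszewski generators by a strictly smaller
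relative entropy strictly decreases the barycentric divergence. For non-invertible
inputs we give a counterexample to the original form of this last statement, and
prove a corrected version.
\end{abstract}

\tableofcontents

\section{Introduction}

The classical R\'enyi divergences can be obtained from the relative entropy by an
optimization over an auxiliary distribution. Since the relative entropy has many
quantum extensions, this optimization is a source of quantum R\'enyi divergences.
Its systematic study was begun by Mosonyi, Bunth and Vrana \cite{MBV}. To two
quantum relative entropies $D^{q_0},D^{q_1}$ and a weight $\alpha\in(0,1)$ they
assign
\begin{align}\label{eq:def}
Q_\alpha^{\bary,\qv}(\rho\|\sigma):=\sup_{\tau\ge0}F_{\qv}(\tau),\qquad
F_{\qv}(\tau):=\Tr\tau-\alpha D^{q_0}(\tau\|\rho)-(1-\alpha)D^{q_1}(\tau\|\sigma),
\end{align}
and the \emph{barycentric R\'enyi $\alpha$-divergence}
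\begin{align}\label{eq:QtoD}
D_\alpha^{\bary,\qv}(\rho\|\sigma):=
\frac{1}{\alpha-1}\log\frac{Q_\alpha^{\bary,\qv}(\rho\|\sigma)}{\Tr\rho}.
\end{align}
When both generators equal the Umegaki relative entropy $D^{\Um}$, this is the
log-Euclidean R\'enyi divergence $D_{\alpha,+\infty}$ \cite{MO}. When both equal
the Belavkin--Staszewski (or maximal) relative entropy $D^{\max}$, the result is
denoted by $D_\alpha^{\bary,\max}$. It should be distinguished from Matsumoto's
maximal R\'enyi divergence $D_\alpha^{\max}$ \cite{Mat}.

The main comparison result of \cite{MBV} is the chain
\begin{align}\label{eq:chain}
D_{\alpha,+\infty}(\rho\|\sigma)<D_\alpha^{\bary,\qv}(\rho\|\sigma)
<D_\alpha^{\bary,\max}(\rho\|\sigma)<D_\alpha^{\max}(\rho\|\sigma),
\qquad\alpha\in(0,1).
\end{align}
Here the generators are lower semi-continuous in their first arguments and lie
between $D^{\Um}$ and $D^{\max}$, with at least one strictly above $D^{\Um}$ and at
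least one strictly below $D^{\max}$. The first two inequalities are stated in
\cite[Corollary VI.12]{MBV} for invertible $\rho,\sigma$ without a common
eigenvector. The third is proved in \cite[Theorem VI.19]{MBV} for non-commuting
invertible $2\times2$ matrices, and is conjectured there in higher dimensions.
More recently, Mosonyi \cite{Mos} proved that for monotone generators the
regularized barycentric divergence is the log-Euclidean one on invertible inputs.
His non-additivity result contains a multi-variate counterpart of the first
inequality. We are not aware of an earlier proof of the third inequality in general
dimension.

In this paper we prove \eqref{eq:chain} for all non-commuting invertible
$\rho,\sigma$ in any finite dimension. The first inequality already has a short
proof in \cite{MBV}, which we include. The simplification concerns the other two.
In \cite{MBV}, the second is approached by decomposing the joint commutant of
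$\rho$ and $\sigma$, applying data processing and block additivity, and
differentiating within a block. The third requires another derivative, expanded in
divided differences in two eigenbases that are matched by a polar decomposition;
its sign is then found from a scalar inequality and a computation in Bloch
coordinates. We replace both arguments with one lemma on the gradient of
$D^{\max}$. Two ideas are retained from \cite{MBV}: to deduce strict inequalities
from the non-commutativity of an optimizer with the inputs, and to perturb the
weighted geometric mean towards the identity. The resolvent integral of the
logarithm is a standard tool for $D^{\max}$ (see, e.g., \cite{BC}), and
differentiating such integrals is a familiar way to study matrix barycenters
\cite{BGJ,PV}.

Section \ref{sec:prelim} collects definitions and standard facts, Section
\ref{sec:gradient} contains the lemma, and Sections
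\ref{sec:lower}--\ref{sec:upper} derive the three inequalities from left to right.
The second inequality is also asserted for non-invertible inputs in
\cite[Theorem VI.11]{MBV}. In Section \ref{sec:singular}, which is not needed for
\eqref{eq:chain}, we show that it is false in that generality and give a
replacement.

\section{Preliminaries}\label{sec:prelim}

All operators act on a Hilbert space of finite dimension $d$, and
$\alpha\in(0,1)$ is fixed throughout. We write $[A,B]:=AB-BA$ and
$\|A\|_2^2:=\Tr A^*A$. For $A\ge0$, the support projection is $A^0$, and the inverse
and the logarithm are taken on the support. The projection onto the intersection of
the supports of $A$ and $B$ is $A^0\wedge B^0$.

As in \cite[Section V]{MBV}, a \emph{quantum relative entropy} is a function
$D^q$ on pairs of positive semi-definite operators, with values in
$\mathbb{R}\cup\{+\infty\}$, that is invariant under isometries, is non-negative on
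pairs of states, and has the following properties:
\begin{enumerate}
\item on commuting pairs it is the classical relative entropy, with
$D^q(0\|\rho)=0$;
\item $D^q(\tau\|\rho)$ is finite exactly when $\tau^0\le\rho^0$;
\item $D^q(t\tau\|s\rho)=tD^q(\tau\|\rho)+t\log(t/s)\Tr\tau$ for $t,s>0$.
\end{enumerate}
The notation $D^q<D^{q'}$ means that $D^q(\tau\|\rho)<D^{q'}(\tau\|\rho)$ whenever
$\tau^0\le\rho^0$ and $[\tau,\rho]\ne0$. The two basic examples are given, for
$\tau^0\le\rho^0$, by
\begin{align}
D^{\Um}(\tau\|\rho)&:=\Tr\tau(\log\tau-\log\rho),\nonumber\\
D^{\max}(\tau\|\rho)&:=\Tr\tau\log\big(\tau^{1/2}\rho^{-1}\tau^{1/2}\big)
=\Tr\rho\,\eta\big(\rho^{-1/2}\tau\rho^{-1/2}\big),\label{eq:BS}
\end{align}
where $\eta(x):=x\log x$ and $\eta(0):=0$. The last expression shows that
$D^{\max}(\cdot\|\rho)$ is continuous on $\{\tau\ge0\}$ when $\rho>0$.

For $\tau,\rho>0$, the operator
$\tau\rho^{-1}=\tau^{1/2}(\tau^{1/2}\rho^{-1}\tau^{1/2})\tau^{-1/2}$ is
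diagonalizable with positive eigenvalues, and it is self-adjoint if and only if
$[\tau,\rho]=0$. Functions of such operators are defined by diagonalization, so
that
\begin{align}\label{eq:BS2}
D^{\max}(\tau\|\rho)=\Tr\tau\log(\tau\rho^{-1}).
\end{align}

The log-Euclidean and the Kubo--Ando weighted geometric means of $\rho,\sigma>0$
are
\begin{align*}
L:=e^{\alpha\log\rho+(1-\alpha)\log\sigma},\qquad
G:=\sigma^{1/2}\big(\sigma^{-1/2}\rho\sigma^{-1/2}\big)^\alpha\sigma^{1/2}
=(\rho\sigma^{-1})^\alpha\sigma.
\end{align*}
Replacing $Q_\alpha^{\bary,\qv}(\rho\|\sigma)$ in \eqref{eq:QtoD} by $\Tr L$ gives
$D_{\alpha,+\infty}(\rho\|\sigma)$, and replacing it by $\Tr G$ gives
$D_\alpha^{\max}(\rho\|\sigma)$ \cite{Mat}. As $\alpha<1$, a larger value of $Q$
corresponds to a smaller divergence.

If $\rho,\sigma>0$ and the generators are lower semi-continuous in their first
arguments, then $F_{\qv}$ has a maximizer. Indeed, for a state $\omega$ put
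$c(\omega):=\alpha D^{q_0}(\omega\|\rho)+(1-\alpha)D^{q_1}(\omega\|\sigma)$. The
maximum of $F_{\qv}(t\omega)=t-t\log t-tc(\omega)$ over $t\ge0$ is
$e^{-c(\omega)}$, and $c$ attains its minimum on the compact set of states.

\section{The gradient of the maximal relative entropy}\label{sec:gradient}

\begin{lemma}\label{lemma:gradient}
For $\rho>0$, the function $D^{\max}(\cdot\|\rho)$ is differentiable at every
$\tau>0$. Its gradient $\Gamma(\tau,\rho)$ with respect to the trace inner product
on self-adjoint operators has the following properties.
\begin{enumerate}
\item $\Tr\Gamma(\tau,\rho)\le d+\log\det(\tau\rho^{-1})$, with strict inequality
if $[\tau,\rho]\ne0$.
\item If $[\tau,\rho]=0$ then $\Gamma(\tau,\rho)=I+\log\tau-\log\rho$. If
$[\tau,\rho]\ne0$ then $[\tau,\Gamma(\tau,\rho)]\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the elementary integrals
\begin{align}\label{eq:scalar}
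\int_0^\infty\Big(\frac1{1+s}-\frac1{a+s}\Big)ds=\log a,\qquad
\int_0^\infty\Big(\frac1{1+s}-\frac s{(a+s)^2}\Big)ds=1+\log a,\qquad a>0.
\end{align}
Let $Z_s:=(\tau\rho^{-1}+sI)^{-1}=\rho(\tau+s\rho)^{-1}$. By \eqref{eq:BS2} and the
first integral,
\begin{align*}
D^{\max}(\tau\|\rho)=\int_0^\infty\Tr\Big(\frac{\tau}{1+s}-Z_s\tau\Big)ds.
\end{align*}
The derivative of $Z_s\tau=\rho-s\rho(\tau+s\rho)^{-1}\rho$ with respect to $\tau$
in the direction $X$ is $sZ_sXZ_s^*$. Hence
\begin{align}\label{eq:gradient}
\Gamma(\tau,\rho)=\int_0^\infty\Big(\frac{I}{1+s}-sZ_s^*Z_s\Big)ds.
\end{align}
Differentiation under the integral is allowed because this integrand is jointly
continuous and, by $Z_s=s^{-1}I+O(s^{-2})$, it is $O(s^{-2})$ as $s\to+\infty$,
locally uniformly in $\tau$.

(i) Let $a_1,\dots,a_d>0$ be the eigenvalues of $\tau\rho^{-1}$. As
$\Tr Z_s^2=\sum_i(a_i+s)^{-2}$ is real, we have
$\Tr Z_s^*Z_s=\Tr Z_s^2+\frac12\|Z_s-Z_s^*\|_2^2$. Taking the trace in
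\eqref{eq:gradient} and using the second integral in \eqref{eq:scalar} gives
\begin{align}\label{eq:trace}
\Tr\Gamma(\tau,\rho)=d+\log\det(\tau\rho^{-1})
-\frac12\int_0^\infty s\,\|Z_s-Z_s^*\|_2^2\,ds.
\end{align}
If $[\tau,\rho]\ne0$ then no $Z_s$ is self-adjoint, so the last integral is
positive.

(ii) If $[\tau,\rho]=0$ then $Z_s^*Z_s=(\tau\rho^{-1}+sI)^{-2}$, and the formula
follows from \eqref{eq:scalar} and \eqref{eq:gradient}. Otherwise
$C:=[\tau,\rho^{-1}]\ne0$. The operator $K_s:=\rho^{-1}+s\tau^{-1}>0$ satisfies
$[\tau,K_s]=C$ and $Z_s\tau=K_s^{-1}$, whence $\tau Z_s^*Z_s\tau=K_s^{-2}$. In an
orthonormal eigenbasis of $K_s$, with eigenvalues $k_i$,
\begin{align*}
\Tr C^*[\tau,K_s^{-2}]=\sum_{i,j}|\tau_{ij}|^2(k_j-k_i)(k_j^{-2}-k_i^{-2})<0,
\end{align*}
since $x\mapsto x^{-2}$ is strictly decreasing and some entry
$C_{ij}=\tau_{ij}(k_j-k_i)$ is non-zero. Thus, by \eqref{eq:gradient},
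\begin{align*}
\Tr C^*[\tau,\tau\Gamma(\tau,\rho)\tau]
=-\int_0^\infty s\Tr C^*[\tau,K_s^{-2}]\,ds>0,
\end{align*}
and so $\Gamma(\tau,\rho)$ cannot commute with $\tau$.
\end{proof}

Let $F_{\max}$ denote $F_{\qv}$ with both generators equal to $D^{\max}$. Since
$\det G=(\det\rho)^\alpha(\det\sigma)^{1-\alpha}$, applying (i) to $\rho$ and to
$\sigma$ gives the following.

\begin{cor}\label{cor:slope}
For $\rho,\sigma,\tau>0$,
\begin{align*}
\frac{d}{d\ep}F_{\max}(\tau+\ep I)\Big|_{\ep=0}\ge\log\frac{\det G}{\det\tau},
\end{align*}
with strict inequality unless $\tau$ commutes with both $\rho$ and $\sigma$.
\end{cor}

\section{Strict ordering of barycentric R\'enyi divergences}

\subsection{Relative entropies above the Umegaki relative entropy}\label{sec:lower}

The argument in this subsection follows \cite[Theorem 3.6]{MO} and
\cite[Proposition VI.7]{MBV}. Let $\rho,\sigma>0$, and let $F_{\Um}$ denote
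$F_{\qv}$ with both generators equal to $D^{\Um}$. Klein's inequality states that
$D^{\Um}(\tau\|L)\ge\Tr\tau-\Tr L$ for all $\tau\ge0$, with equality exactly for
$\tau=L$. Therefore
\begin{align}\label{eq:Klein}
F_{\Um}(\tau)=\Tr\tau-D^{\Um}(\tau\|L)\le\Tr L,
\qquad\text{with equality if and only if }\tau=L.
\end{align}
Moreover, it is clear from $\log L=\alpha\log\rho+(1-\alpha)\log\sigma$ that
\begin{align}\label{eq:Lcomm}
[L,\rho]=0\ \text{ or }\ [L,\sigma]=0\quad\Longrightarrow\quad[\rho,\sigma]=0.
\end{align}

\begin{prop}\label{prop:lower}
Let $D^{q_0},D^{q_1}\ge D^{\Um}$ be lower semi-continuous in their first arguments,
with $D^{\Um}<D^{q_0}$ or $D^{\Um}<D^{q_1}$. For all non-commuting $\rho,\sigma>0$,
\begin{align*}
D_{\alpha,+\infty}(\rho\|\sigma)=D_\alpha^{\bary,\Um}(\rho\|\sigma)
<D_\alpha^{\bary,\qv}(\rho\|\sigma).
\end{align*}
\end{prop}

\begin{proof}
The equality follows from \eqref{eq:Klein}. At a maximizer $\tau$ of $F_{\qv}$ we
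have $F_{\qv}(\tau)\le F_{\Um}(\tau)\le\Tr L$. If $\tau\ne L$, the second
inequality is strict by \eqref{eq:Klein}. If $\tau=L$, the first is strict by
\eqref{eq:Lcomm}.
\end{proof}

\subsection{Relative entropies below the maximal relative entropy}\label{sec:middle}

\begin{lemma}\label{lemma:center}
Let $\rho,\sigma>0$, and let $\tau$ be a maximizer of $F_{\max}$. Then $\tau>0$.
If $\tau$ commutes with $\rho$ or with $\sigma$, then $[\rho,\sigma]=0$.
\end{lemma}

\begin{proof}
If $\det\tau=0$, then Corollary \ref{cor:slope}, applied at $\tau+\ep I$, shows that
the continuous function $[0,+\infty)\ni\ep\mapsto F_{\max}(\tau+\ep I)$ has a
positive derivative for all small $\ep>0$. This contradicts maximality. Hence
$\tau>0$, and the gradient of $F_{\max}$ vanishes at $\tau$:
\begin{align*}
\alpha\Gamma(\tau,\rho)+(1-\alpha)\Gamma(\tau,\sigma)=I.
\end{align*}
Thus $\tau$ commutes with one of the two gradients if and only if it commutes with
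the other. By Lemma \ref{lemma:gradient}(ii), if $\tau$ commutes with one of
$\rho,\sigma$, then it commutes with both, and the equation becomes
$\log\tau=\log L$. Now apply \eqref{eq:Lcomm}.
\end{proof}

\begin{thm}\label{thm:middle}
Let $D^{q_0},D^{q_1}\le D^{\max}$, with $D^{q_0}<D^{\max}$ or $D^{q_1}<D^{\max}$.
For all non-commuting $\rho,\sigma>0$,
\begin{align}\label{eq:middle}
D_\alpha^{\bary,\qv}(\rho\|\sigma)<D_\alpha^{\bary,\max}(\rho\|\sigma).
\end{align}
\end{thm}

\begin{proof}
By Lemma \ref{lemma:center}, a maximizer $\tau$ of $F_{\max}$ commutes with neither
input. Hence
$Q_\alpha^{\bary,\qv}(\rho\|\sigma)\ge F_{\qv}(\tau)>F_{\max}(\tau)
=Q_\alpha^{\bary,\max}(\rho\|\sigma)$.
\end{proof}

\subsection{Comparison with the maximal R\'enyi divergence}\label{sec:upper}

The next theorem is \cite[Theorem VI.19]{MBV} when $d=2$, and the conjecture of
\cite[Section VI.D]{MBV} for general $d$.

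\begin{thm}\label{thm:upper}
For all non-commuting $\rho,\sigma>0$,
\begin{align*}
D_\alpha^{\bary,\max}(\rho\|\sigma)<D_\alpha^{\max}(\rho\|\sigma).
\end{align*}
\end{thm}

\begin{proof}
With $Y:=\rho\sigma^{-1}$ we have $G\rho^{-1}=Y^{\alpha-1}$ and
$G\sigma^{-1}=Y^\alpha$. By \eqref{eq:BS2},
\begin{align*}
F_{\max}(G)=\Tr G-\big(\alpha(\alpha-1)+(1-\alpha)\alpha\big)\Tr G\log Y=\Tr G.
\end{align*}
Since $Y=(Y^\alpha)^{1/\alpha}$ is not self-adjoint, neither is $Y^\alpha$; that is,
$[G,\sigma]\ne0$. Corollary \ref{cor:slope} at $\tau=G$ now gives
$Q_\alpha^{\bary,\max}(\rho\|\sigma)\ge F_{\max}(G+\ep I)>\Tr G$ for small $\ep>0$.
\end{proof}

This completes the proof of \eqref{eq:chain}. To pass to the formulation in terms
of monotone and additive generators, recall that a quantum relative entropy that is
monotone under completely positive trace-preserving maps and additive on tensor
products of states satisfies $D^{\Um}\le D^q\le D^{\max}$ \cite{HP,Mat}.

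\begin{cor}\label{cor:main}
Let $D^{q_0},D^{q_1}$ be monotone, additive, and lower semi-continuous in their
first arguments, with $D^{\Um}<D^{q_0}$ or $D^{\Um}<D^{q_1}$. For every
$\alpha\in(0,1)$ and all non-commuting $\rho,\sigma>0$ in any finite dimension,
\begin{align*}
D_{\alpha,+\infty}(\rho\|\sigma)<D_\alpha^{\bary,\qv}(\rho\|\sigma)
<D_\alpha^{\max}(\rho\|\sigma).
\end{align*}
\end{cor}

\begin{proof}
The lower bound is Proposition \ref{prop:lower}. The upper bound follows from
$F_{\qv}\ge F_{\max}$ and Theorem \ref{thm:upper}.
\end{proof}

\subsection{Non-invertible inputs}\label{sec:singular}

In \cite[Theorem VI.11]{MBV}, inequality \eqref{eq:middle} is asserted for
generators as in Theorem \ref{thm:middle} and all $\rho,\sigma\ge0$ that have no
common eigenvector and satisfy $\rho^0\wedge\sigma^0\ne0$. These assumptions are
not sufficient.

\begin{example}
On $\mathbb{C}^2$, let $\rho$ be the projection onto the line spanned by $(1,1)$,
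and let $\sigma:=\operatorname{diag}(1,2)$. They have no common eigenvector, and
$\rho^0\wedge\sigma^0=\rho\ne0$. Take $\qv=(\Um,\max)$, which is allowed because
$D^{\Um}<D^{\max}$ \cite[Theorem 4.3]{HM}. Both $F_{\qv}(\tau)$ and $F_{\max}(\tau)$
are $-\infty$ unless $\tau$ is a multiple of $\rho$, and in that case
$D^{\Um}(\tau\|\rho)=D^{\max}(\tau\|\rho)$. Hence $F_{\qv}=F_{\max}$, and the two
sides of \eqref{eq:middle} are equal.
\end{example}

\begin{rem}
The proof of \cite[Lemma VI.10]{MBV} excludes an optimizer that commutes with
\emph{both} inputs, whereas the theorem needs one that commutes with
\emph{neither}. For invertible inputs, Lemma \ref{lemma:center} supplies the
stronger property.
\end{rem}

A corrected statement follows by restricting to the common support. The reduction
in the first step of the proof also appears in \cite[Lemma III.4]{Mos}.

\begin{prop}
Let $\rho,\sigma\ge0$ with $S:=\rho^0\wedge\sigma^0\ne0$, and let
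$D^{q_0},D^{q_1}\le D^{\max}$. Then \eqref{eq:middle} holds in each of the following
cases:
\begin{enumerate}
\item $D^{q_0}<D^{\max}$ and $[\rho,S\sigma^{-1}S]\ne0$;
\item $D^{q_1}<D^{\max}$ and $[\sigma,S\rho^{-1}S]\ne0$;
\item $D^{q_0}<D^{\max}$, $D^{q_1}<D^{\max}$, and $\rho,\sigma$ have no common
eigenvector.
\end{enumerate}
If $[\rho,S\sigma^{-1}S]=0$, then the two sides of \eqref{eq:middle} are equal for
$\qv=(\Um,\max)$.
\end{prop}

\begin{proof}
The operators $\rho_S:=(S\rho^{-1}S)^{-1}$ and $\sigma_S:=(S\sigma^{-1}S)^{-1}$ are
positive definite on the range of $S$. Only operators with $\tau^0\le S$ contribute
to \eqref{eq:def}. For these, the first formula in \eqref{eq:BS} gives
$D^{\max}(\tau\|\rho)=D^{\max}(\tau\|\rho_S)$ and
$D^{\max}(\tau\|\sigma)=D^{\max}(\tau\|\sigma_S)$. Thus $F_{\max}$ has a maximizer
$\tau$, and Lemma \ref{lemma:center} for the pair $(\rho_S,\sigma_S)$ shows that
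$\tau^0=S$.

Suppose that $[\tau,\rho]=0$. Then $[S,\rho]=0$, so $\rho_S=S\rho$ commutes with
$\tau$. Lemma \ref{lemma:center} yields $[\rho_S,\sigma_S]=0$, and hence
$[\rho,S\sigma^{-1}S]=0$. In case (i) we therefore have $[\tau,\rho]\ne0$ and
$F_{\qv}(\tau)>F_{\max}(\tau)$, which proves \eqref{eq:middle}. Case (ii) is
symmetric. If the commutators in (i) and (ii) both vanish, then $\rho$ and $\sigma$
commute with $S$, and their restrictions to its range commute with each other, so
they have a common eigenvector. Thus (iii) implies (i) or (ii).

Finally, let $[\rho,S\sigma^{-1}S]=0$ and $\qv=(\Um,\max)$. Then $[\rho,S]=0$, and
$\rho_S=S\rho$ commutes with $\sigma_S$. For every $\tau\ge0$ with $\tau^0\le S$,
we have $D^{\Um}(\tau\|\rho)=D^{\Um}(\tau\|\rho_S)$ and
$D^{\max}(\tau\|\sigma)\ge D^{\Um}(\tau\|\sigma_S)$. By \eqref{eq:Klein} for the
pair $(\rho_S,\sigma_S)$,
\begin{align*}
F_{\max}(\tau)\le F_{\qv}(\tau)\le\Tr\rho_S^\alpha\sigma_S^{1-\alpha}
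=F_{\max}\big(\rho_S^\alpha\sigma_S^{1-\alpha}\big).
\end{align*}
Hence $F_{\qv}$ and $F_{\max}$ have the same supremum.
\end{proof}

\section{Conclusion and outlook}

For $\alpha\in(0,1)$ and non-commuting invertible inputs, both strict inequalities
involving $D_\alpha^{\bary,\max}$ follow from formula \eqref{eq:gradient}. Its trace
shows that neither a singular operator nor the geometric mean maximizes $F_{\max}$.
Its commutator with $\tau$ shows that a maximizer commutes with neither input.

Lemma \ref{lemma:gradient} treats one input at a time, so it also applies to more
variables. Let $W_1,\dots,W_n>0$, let $p_1,\dots,p_n>0$ sum to one, and let $M>0$
be the weighted Karcher mean, that is, the solution of
$\sum_xp_x\log(MW_x^{-1})=0$ (see \cite{LP}). By \eqref{eq:BS2}, the function
$\tau\mapsto\Tr\tau-\sum_xp_xD^{\max}(\tau\|W_x)$ takes the value $\Tr M$ at $M$.
The trace of the defining equation is $\sum_xp_x\log\det(MW_x^{-1})=0$. By Lemma
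\ref{lemma:gradient}(i), the supremum of this function is therefore strictly larger
than $\Tr M$ whenever $M$ fails to commute with some $W_x$.

Identity \eqref{eq:trace} gives the slope of $F_{\max}$ at $G$ in the direction $I$
exactly. It would be interesting to turn it into sharp estimates for the gap in
Theorem \ref{thm:upper}.

\begin{thebibliography}{99}

\bibitem{BGJ}
R.~Bhatia, S.~Gaubert, and T.~Jain.
Matrix versions of the Hellinger distance.
\emph{Lett. Math. Phys.}, 109:1777--1804, 2019. arXiv:1901.01378.

\bibitem{BC}
A.~Bluhm and \'A.~Capel.
A strengthened data processing inequality for the Belavkin--Staszewski relative
entropy. \emph{Rev. Math. Phys.}, 32:2050005, 2020. arXiv:1904.10768.

\bibitem{HM}
F.~Hiai and M.~Mosonyi.
Different quantum $f$-divergences and the reversibility of quantum operations.
\emph{Rev. Math. Phys.}, 29:1750023, 2017.

\bibitem{HP}
F.~Hiai and D.~Petz.
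The proper formula for relative entropy and its asymptotics in quantum probability.
\emph{Commun. Math. Phys.}, 143:99--114, 1991.

\bibitem{LP}
Y.~Lim and M.~P\'alfia.
Matrix power means and the Karcher mean.
\emph{J. Funct. Anal.}, 262:1498--1514, 2012.

\bibitem{Mat}
K.~Matsumoto.
A new quantum version of $f$-divergence.
In \emph{Reality and Measurement in Algebraic Quantum Theory}, pages 229--273.
Springer, 2018.

\bibitem{Mos}
M.~Mosonyi.
Regularized barycentric R\'enyi divergences. arXiv:2609.17517, 2026.

\bibitem{MBV}
M.~Mosonyi, G.~Bunth, and P.~Vrana.
Geometric relative entropies and barycentric R\'enyi divergences.
\emph{Linear Algebra Appl.}, 2024. arXiv:2207.14282.
Statement numbers refer to the revised arXiv text.

\bibitem{MO}
M.~Mosonyi and T.~Ogawa.
Strong converse exponent for classical-quantum channel coding.
\emph{Commun. Math. Phys.}, 355:373--426, 2017.

\bibitem{PV}
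J.~Pitrik and D.~Virosztek.
Quantum Hellinger distances revisited.
\emph{Lett. Math. Phys.}, 110:2039--2052, 2020. arXiv:1903.10455.

\end{thebibliography}

\end{document}
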